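# When Learning Destabilizes a Stable System: The Exact Stability Condition for SGD with Adaptive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When stochastic gradient descent (SGD) tunes a queueing or inventory system online, each update changes the law of later data. The usual guarantees assume a Lyapunov function shared by all policies, and it has been asked whether a local condition would do. We determine what is needed in regenerative systems where every fixed policy is stable. Let $\bar\tau(T)$ be the longest expected time, capped at $T$, for which an adversary who switches among the policies can keep the system from emptying. Up to logarithmic factors, the regret of SGD is at most its iid regret plus $\bar\tau(T)$. In the worst case over unbiased gradient estimators, it is at least of order $\bar\tau(T)$. For strongly convex costs on countable state spaces, SGD converges for all such estimators if and only if the policies share a Lyapunov function with nonpositive drift.

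The worst case occurs with a standard estimator. We exhibit a single-machine queue with a strongly convex cost and the same load under every policy. With positive probability, SGD with pathwise gradients makes its backlog grow linearly, for all the usual step sizes and batch sizes. A simple rollback rule restores the iid rates.

## 1. Introduction

We study the problem $\min_{\theta\in\Theta}\ell(\theta)$, where $\ell(\theta)$ is the steady-state cost of a Markov system with transition kernel $P_\theta$. The parameter may be a price, a capacity or a stock level. It is learned while the system runs:
$$z_t\sim P_{\theta_t}(\cdot\,|\,z_{t-1}),\qquad \theta_{t+1}=\mathcal P_\Theta(\theta_t-\eta_tg_t).\tag{1}$$
The estimate $g_t$ would be unbiased for $\nabla\ell$ if the parameter were frozen and the system were in steady state.

Che, Dong and Tong (2024) call (1) SGD with adaptive data. They note that delayed feedback could make it oscillate, and they study its rate when all kernels share one Lyapunov function. They close by asking whether such conditions are needed only near the optimum, and how the batch size should be chosen. A basic question lies behind both. Queueing theory tells us whether each *fixed* policy is stable. Is that enough to make learning safe, and if not, what is?

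It is not enough. Consider a machine that takes all waiting jobs as a lot, performs a first operation on each, and then performs a second operation on each. A setting $\theta\in[0.3,0.7]$ makes the two operations take times $\theta$ and $1-\theta$. With arrival rate $0.8$, the load is $0.8$ under every setting. Half-finished jobs are the most expensive to hold.

During the first pass, the pathwise gradient reports that finishing later would have saved holding cost, so SGD raises $\theta$. During the second pass, it reports that the first pass was too long, so SGD lowers $\theta$. In a large lot, both operations therefore run at their slowest. The load becomes $0.8\times1.4=1.12$, and the next lot is larger still.

Our results explain this example and identify the general rule.

1. **The rate.** The regret of SGD is governed by how long an adversary who switches policies can keep the system busy. We prove upper and lower bounds in terms of this quantity (Theorem 1).
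2. **The stability condition.** We give a necessary and sufficient condition for almost sure convergence (Theorem 2).
3. **A remedy.** A rule that intervenes only finitely often gives the iid rates whenever each fixed policy is stable (Theorem 3).
4. **A natural worst case.** In the machine model, SGD fails exactly when an adversary could destabilize the system. No constant, logarithmic or polynomial batch schedule prevents this (Theorem 4). In particular, local ergodicity does not suffice.

Section 2 states the general results, Section 3 treats the machine model, and Section 4 concludes. The proofs of the theorems are in the appendices.

### Literature Review

Global guarantees for (1) generally control the chain under all parameters at once. This holds for Che et al. (2024) and for Borkar et al. (2025). Li et al. (2025) obtain the $O(1/T)$ rate, assuming bounded moments along the adaptive run. Marbach and Tsitsiklis (2001) require a finite chain to reach a fixed state under every sequence of kernels, which anticipates condition (b) of Theorem 2. Comte et al. (2025) use only a local Lyapunov function and obtain convergence with high probability from a good start. All these conditions are sufficient. To our knowledge, no matching necessary condition was known.

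Switching among stable dynamics can cause instability (Liberzon and Morse 1999), and so can natural scheduling rules in underloaded networks (Kumar and Seidman 1990). In adaptive Monte Carlo, Łatuszyński et al. (2013) design an adaptation that makes a chain transient, and Craiu et al. (2015) study adaptation as an adversary. These works motivate our viewpoint. In our example, the destabilizing feedback is produced by gradient descent itself.

Updating only at regeneration times (Fu 1990, L'Ecuyer and Glynn 1994) avoids the problem by giving up per-sample updates. Our rollback rule combines that idea with the safeguards of Andrieu et al. (2005).

### Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathcal P_\Theta$ for projection onto $\Theta$, and $x\wedge y=\min(x,y)$. We set $P_\theta V(z)=\int V(z')P_\theta(dz'|z)$. All maps and densities are assumed jointly measurable. The constant $C$ may change from line to line. It may depend on the system, on $\ell$, and on $M,p,\eta_0$ below, but not otherwise on the estimator, and not on $\theta_1$ or $T$.

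## 2. Main Results

Let $\Theta\subset\mathbb R^m$ be compact and convex, and let $\nabla\ell$ be $L$-Lipschitz. The state space $\Omega$ contains an *empty state* $o$, and $z_0=o$. A *cycle* starts at step $s$ if $z_{s-1}=o$. It ends with the first step $t\ge s$ at which $z_t=o$.

A *control* $u$ chooses the parameter at step $n$ as a function $u_n(z_1,\dots,z_{n-1})\in\Theta$. We write $\mathbb P^u$ for the resulting law, and $\mathbb P_\theta$ when $u\equiv\theta$. The cycle length is $\sigma=\inf\{n\ge1:z_n=o\}$.

**Assumption 1.** For each $\theta\in\Theta$ there is $\gamma_\theta>0$ with $\mathbb E_\theta e^{\gamma_\theta\sigma}<\infty$.

**Assumption 2.** For all $\theta,\theta',z$, the law $P_{\theta'}(\cdot|z)$ has a density $\varrho$ with respect to $P_\theta(\cdot|z)$, and
$$\int\varrho^2\,dP_\theta(\cdot|z)\le\exp\big(L\|\theta-\theta'\|^2\big).$$

**Assumption 3.** At the $n$th step of a cycle, the estimate is $G_n(\theta_{1:n};z_{1:n})$, a function of the parameters and states of that cycle so far. For some $M$ and $p\ge1$,
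$$\|G_n\|\le Mn^p,\qquad \|G_n(\theta_{1:n};z_{1:n})-G_n(\theta'_{1:n};z_{1:n})\|\le Mn^p\max_j\|\theta_j-\theta_j'\|.$$
Moreover, $\bar G(\theta)=\sum_{n\le\sigma}G_n(\theta,\dots,\theta;z_{1:n})$ satisfies $\mathbb E_\theta\bar G(\theta)=\mathbb E_\theta[\sigma]\,\nabla\ell(\theta)$.

Assumption 1 concerns one policy at a time. Assumption 2 holds, for example, for uniformized Markovian networks whose nonzero rates are Lipschitz in $\theta$ and bounded away from zero. Assumption 3 allows derivative processes that are reset when the system empties. By the renewal-reward theorem, its last identity says that the estimate is unbiased in steady state.

**Definition 1.** The *adversarial cycle length* is $\bar\tau(T)=\sup_u\mathbb E^u[\sigma\wedge T]$.

We measure performance by the regret $R(T)=\sum_{t\le T}\mathbb E\Delta(\theta_t)$, for $T\ge2$, in three cases.

| Case | Step size $\eta_t$ | Error $\Delta(\theta)$ | iid regret $r_T$ |
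|---|---|---|---|
| $c$-strongly convex | $\eta_0/t$, with $\eta_0\ge1/c$ | $\lVert\theta-\theta^*\rVert^2$ | $\log T$ |
| Convex | $\eta_0/\sqrt t$ | $\ell(\theta)-\ell(\theta^*)$ | $\sqrt T$ |
| Nonconvex | $\eta_0/\sqrt t$ | $\lVert\theta-\hat\theta\rVert^2$ | $\sqrt T$ |

Here $\theta^*$ minimizes $\ell$, and $\hat\theta$ minimizes $\ell(y)+L\|y-\theta\|^2$ over $y\in\Theta$. The last error measure vanishes exactly at stationary points (Davis and Drusvyatskiy 2019).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. In each of the three cases:*

1. *For every estimator satisfying Assumption 3,*
$$R(T)\le C\big(r_T+(\log T)^{4p+4}\,\bar\tau(T)\big).$$
2. *Suppose $\Delta$ vanishes only at $\theta^*$. There are $M_0,c_1>0$ such that, for every $T$, some initial point and some estimator satisfying Assumption 3 with $(M,p)=(M_0,1)$ give*
$$R(T)\ge c_1\bar\tau(T)-C.$$

For strongly convex costs, the worst-case regret therefore grows like $\bar\tau(T)$, up to logarithmic factors, in every system of this class. The mixing of the fixed policies enters these bounds only through the constants.

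Suppose a function $V\ge0$ satisfies $P_\theta V\le V-1$ off $o$ for all $\theta$, and $\sup_\theta P_\theta V(o)<\infty$. Then $\bar\tau$ is bounded and the familiar rates follow. Convergence itself needs less.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and consider the strongly convex case. For an estimator satisfying Assumption 3, almost surely one of two things happens. Either every cycle ends and*
$$\|\theta_t-\theta^*\|^2=O\big((\log t)^2/t\big),$$
*or some cycle never ends and $\theta_t\not\to\theta^*$. Moreover, the following are equivalent.*

*(a) $\theta_t\to\theta^*$ almost surely, for every initial point and every estimator satisfying Assumption 3.*

*(b) $\mathbb P^u(\sigma<\infty)=1$ for every control $u$.*

*If $\Omega$ is countable and the kernels are irreducible, these are also equivalent to:*

*(c) Some $V:\Omega\to[0,\infty)$ with finite sublevel sets satisfies $P_\theta V(z)\le V(z)$ for all $\theta\in\Theta$ and $z\ne o$.*

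When these conditions fail, the algorithm must change. For a cycle starting at step $s$, put
$$\nu_s=(\eta_0/\eta_s)^{1/(2p+2)}.$$
Call the cycle *short* if $\sigma\le\nu_s$, and *long* otherwise. *SGD with rollback* follows (1) for the first $\lfloor\nu_s\rfloor$ steps of the cycle. If the cycle has not ended by then, it resets the parameter to $\theta_s$ and holds it until the next cycle starts.

**Theorem 3.** *Under Assumptions 1–3, SGD with rollback has $R(T)\le Cr_T$ in all three cases. Its cycle lengths have a uniform geometric tail, and almost surely it rolls back only finitely often.*

**Remark 1.** Some continuity of the estimator in $\theta$ is needed. Theorem 2 in the October 2024 version of Che et al. is stated without any, and the following example contradicts it.

Take a chain that moves from state 1 to state 2 or 3 with equal probability, and otherwise moves $2\to3\to4\to1$. It is irreducible, aperiodic and independent of $\theta$, with stationary law $(2,1,2,2)/7$. Let $\ell(\theta)=(\theta-1)^2/2$ on $[-2,2]$, and use the bounded, unbiased estimator
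$$g(\theta,1)=g(\theta,2)=\tfrac73(\theta-1),\qquad g(\theta,3)=-g(\theta,4)=35\cdot1\{\theta>0\}.$$
Let $z_0=4$, $\theta_1=0$ and $\eta_t=\eta_0/t$. Suppose the parameter is nonpositive on entering state 1. On reaching state 3, at step $t$, it is at most $7(2+3)\eta_t=35\eta_t$. After the update there it is nonpositive again, so state 4 does nothing. By induction $\limsup\theta_t\le0$, although $\theta^*=1$.

## 3. Tuning a Single Machine

Jobs arrive as a Poisson process of rate $\lambda<1$. Whenever the machine is free, it takes all waiting jobs as a lot. If there are none, it waits for one. It performs the first operation on every job in the lot, and then the second. Under the setting $\theta\in\Theta=[a,b]\subset(0,1)$, with $a<b$, these operations take times $\theta$ and $1-\theta$.

A job costs $h_1\ge0$ per unit time until its first operation ends, and $h_2>h_1$ from then until its second operation ends. Each operation also costs $f(\theta)$, where $f$ is $c$-strongly convex and $f'$ is Lipschitz. The loss $\ell$ is the long-run cost per operation. One step of (1) is one operation. The state records the numbers of jobs in the lot awaiting each operation, and the number waiting outside the lot.

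Under a fixed setting, a lot of size $N$ takes time $N$. Hence lot sizes and starting times do not depend on $\theta$. The $k$th first operation ends $k\theta$ after the lot starts, and the $k$th second operation ends $N\theta+k(1-\theta)$ after it starts. Infinitesimal perturbation analysis (Glasserman 1991) multiplies the derivative of each event time by the drop in the cost rate at that event. This gives
$$g_t=f'(\theta_t)+\begin{cases}-(h_2-h_1)\,k&\text{at the $k$th first operation,}\\ h_2\,(N-k)&\text{at the $k$th second operation.}\end{cases}\tag{2}$$

**Lemma 1.** *Assumptions 1–3 hold with $p=1$, and $\ell$ is $c$-strongly convex.*

Our negative result applies to any method that follows a large and persistent gradient.

**Definition 2.** A rule that computes $\theta_t$ from past gradients is *responsive* if for each $\epsilon\in(0,1)$ there is $t_\epsilon$ with the following property for $t\ge t_\epsilon$. If $g_s\ge\epsilon t$ for all $s\in[(1-\epsilon)t,t)$, then $\theta_t=a$. If $g_s\le-\epsilon t$ for all such $s$, then $\theta_t=b$.

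Batched SGD holds the parameter between preset times $t_1<t_2<\cdots$. It then subtracts the batch's sum of $\eta_sg_s$ and projects. It is responsive whenever
$$t_{k+1}/t_k\to1\qquad\text{and}\qquad t\sum_{(1-\epsilon)t\le s<t}\eta_s\to\infty\quad\text{for every }\epsilon\in(0,1).$$
Indeed, complete batches then cover all but a vanishing fraction of the window. Their updates have one sign, and their total size diverges. This includes all steps $\eta_0t^{-\alpha}$ with $0\le\alpha<2$, however small $\eta_0$ is, together with all polynomially bounded batch sizes. For $\alpha<1$, the same argument covers gradients clipped at a fixed level.

We say that the system *explodes* if the number of jobs after step $t$ grows at least linearly in $t$, and each endpoint of $\Theta$ is used on a set of steps of positive lower density.

**Theorem 4.** *Start from the empty system and any $\theta_1$, use the estimator (2), and put $\bar\rho=\lambda(1+b-a)$.*

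1. *If $\bar\rho\le1$, SGD with $\eta_t=\eta_0/t$ and $\eta_0\ge1/c$ satisfies $|\theta_t-\theta^*|^2=O((\log t)^2/t)$ almost surely.*
2. *If $\bar\rho>1$, every responsive rule makes the system explode with positive probability. In particular, $R(T)$ grows linearly.*
3. *For SGD (1) with any constant step size and $\bar\rho>1$, the probability of explosion is one. With $\eta_t=\eta_0/t$, for any fixed $\eta_0>0$, it tends to one as $\lambda\uparrow1$.*

The number $\bar\rho$ is the load under the slowest control, which uses $b$ for first operations and $a$ for second operations. So SGD fails exactly when an adversary could overload the machine.

On any subinterval shorter than $1/\lambda-1$, the slowest control is subcritical. An exponential moment of its emptying time, viewed as a function of the starting state, is then a geometric Lyapunov function for every setting in the subinterval. A common Lyapunov function thus exists near every point, including $\theta^*$, and yet SGD fails.

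## 4. Conclusion

Stability of every fixed policy does not make online learning safe. Per-sample SGD is itself a feedback controller, and in the worst case it is as harmful as any controller can be. In the machine model, shrinking the steps or growing the batches along the usual schedules does not remove the danger. Rolling back unusually long cycles does.

Our analysis requires a regeneration state, smooth kernels, and estimates that grow polynomially with the age of the cycle. The general lower bound uses an estimator tailored to the system. We have shown that a standard estimator attains the stability threshold only in the machine model. Identifying the multiclass networks in which this happens remains open.

## Appendix A. Proofs of Theorems 1–3

Let $1=s_1<s_2<\cdots$ be the starting steps of the cycles, with all later $s_k=\infty$ once a cycle fails to end. Let $\mathcal F_k$ be the history at the start of cycle $k$. Given $\mathcal F_k$, the parameters used in that cycle form a control. We first prove three auxiliary lemmas.

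**Lemma 2.** *There is $\gamma>0$ with $\mathbb P_\theta(\sigma\ge n)\le Ce^{-2\gamma n}$ for all $\theta$ and $n$. Suppose a control satisfies $\|u_j-\theta\|\le\delta_j$ for constants $\delta_j$, and put $\Sigma_n=L\sum_{j\le n}\delta_j^2$. Then*
$$\mathbb P^u(\sigma>n)\le Ce^{\Sigma_n/2-\gamma n}.\tag{3}$$
*If $\sigma$ has all moments under $u$, and $Y$ is a function of the cycle with $\|Y\|\le\sigma^q$, then*
$$\|\mathbb E^uY-\mathbb E_\theta Y\|\le C\sum_nn^q\sqrt{\Sigma_n}\,e^{\Sigma_n/2-\gamma n}.\tag{4}$$
*In particular, $\theta\mapsto\mathbb E_\theta Y$ is Lipschitz, with a constant that depends on $Y$ only through $q$.*

*Proof.* Let $\Lambda_n$ be the density of $\mathbb P^u$ with respect to $\mathbb P_\theta$ on the first $n$ steps. Assumption 2 and successive conditioning give $\mathbb E_\theta\Lambda_n^2\le e^{\Sigma_n}$. By Cauchy–Schwarz,
$$\mathbb P^u(\sigma>n)\le e^{\Sigma_n/2}\,\mathbb P_\theta(\sigma>n)^{1/2}.$$
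Apply this to constant controls near $\theta$. With Assumption 1, it gives a geometric tail that is uniform on a neighborhood of $\theta$. Compactness proves the first claim, and (3) follows.

Next,
$$\mathbb E^uY-\mathbb E_\theta Y=\sum_n\mathbb E_\theta[(\Lambda_n-1)Y1\{\sigma=n\}],$$
and $\mathbb E_\theta(\Lambda_n-1)^2\le e^{\Sigma_n}-1\le\Sigma_ne^{\Sigma_n}$. Cauchy–Schwarz gives (4).

For a constant control at distance $\delta$ from $\theta$, with $L\delta^2\le\gamma$, the right side of (4) is $O(\delta)$. For larger distances, use the boundedness of $\mathbb E_\theta Y$. ∎

**Lemma 3.** *Consider one cycle of SGD with rollback. Suppose it starts at step $s$ with parameter $\theta$, and let $\theta^+=\theta_{s+\sigma}$. Then $\mathbb P(\sigma>n)\le Ce^{-\gamma n}$. There is also a bounded function $\Phi\ge0$ on $\Theta$ such that*
$$\mathbb E\Big[\frac{\Phi(\theta^+)}{\eta_{s+\sigma}}+\sum_{t=s}^{s+\sigma-1}\Delta(\theta_t)\Big]\le\frac{\Phi(\theta)}{\eta_s}+C\eta_s.\tag{5}$$
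*In the strongly convex case, $\Phi=\eta_0\Delta$.*

*Proof.* Write $\eta=\eta_s$ and $\bar\sigma=\mathbb E_\theta\sigma$. In Lemma 2 we may take $\delta_j=M\eta j^{p+1}$ for $j\le\nu_s$, and $\delta_j=0$ afterwards. Then
$$\Sigma_n\le LM^2\eta^2(n\wedge\nu_s)^{2p+3}\le LM^2\eta_0^2.$$
So (3) gives the tail bound, and (4) gives
$$|\mathbb E\sigma-\bar\sigma|\le C\eta,\qquad\|\mathbb E\bar G(\theta)-\bar\sigma\nabla\ell(\theta)\|\le C\eta.\tag{6}$$
Every parameter in the cycle, and also $\theta^+$, is within $M\eta\sigma^{p+1}$ of $\theta$. The function $\Delta$ is Lipschitz in all three cases; in the last, this holds because $\theta\mapsto\hat\theta$ is 2-Lipschitz. Hence
$$\mathbb E\sum_t\Delta(\theta_t)\le\bar\sigma\Delta(\theta)+C\eta,\qquad\mathbb E[\sigma\Delta(\theta^+)]\le\bar\sigma\Delta(\theta)+C\eta.\tag{7}$$

Fix $y\in\Theta$. On a short cycle, nonexpansiveness of the projection gives
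$$\|\theta^+-y\|^2\le\|\theta-y\|^2-2\sum_t\eta_t\langle g_t,\theta_t-y\rangle+\sum_t\eta_t^2\|g_t\|^2.$$
Replace $\eta_t$ by $\eta$, using $|\eta_t-\eta|\le\eta\sigma/s\le\eta^2\sigma/\eta_0$. Replace every parameter by $\theta$, using Assumption 3. This yields
$$\|\theta^+-y\|^2\le\|\theta-y\|^2-2\eta\langle\bar G(\theta),\theta-y\rangle+C\eta^2\sigma^{3p+3}.$$
This inequality also holds on a long cycle. There $\theta^+=\theta$, $\|\bar G(\theta)\|\le M\sigma^{p+1}$, and $\eta\sigma^{2p+2}>\eta_0$. Taking expectations and using (6),
$$\mathbb E\|\theta^+-y\|^2\le\|\theta-y\|^2-2\eta\bar\sigma\langle\nabla\ell(\theta),\theta-y\rangle+C\eta^2.\tag{8}$$

*Strongly convex case.* Take $y=\theta^*$. The inner product in (8) is at least $c\Delta(\theta)$. Since $\eta_0c\ge1$,
$$s\,\mathbb E\Delta(\theta^+)\le s\Delta(\theta)-2\bar\sigma\Delta(\theta)+C\eta.$$
Adding both inequalities in (7) gives (5).

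*Convex case.* Take $y=\theta^*$ and $\Phi(\theta)=\|\theta-\theta^*\|^2/2$. Then (8) gives
$$\mathbb E\Phi(\theta^+)\le\Phi(\theta)-\eta\bar\sigma\Delta(\theta)+C\eta^2.\tag{9}$$

*Nonconvex case.* Following Davis and Drusvyatskiy (2019), take $y=\hat\theta$ and
$$\Phi(\theta)=L^{-2}\min_{x\in\Theta}\{\ell(x)-\ell(\theta^*)+L\|x-\theta\|^2\}.$$
Smoothness and the definition of $\hat\theta$ give
$$\langle\nabla\ell(\theta),\theta-\hat\theta\rangle\ge\ell(\theta)-\ell(\hat\theta)-\tfrac L2\Delta(\theta)\ge\tfrac L2\Delta(\theta).$$
Bounding $\Phi(\theta^+)$ by the choice $x=\hat\theta$ and applying (8) again gives (9).

In the last two cases, $1/\eta_{s+\sigma}-1/\eta\le C\eta\sigma$. Divide (9) by $\eta$ and add the first inequality in (7) to obtain (5). ∎

**Lemma 4.** *There is $M_0$ with the following property. For every control $u$, some estimator satisfying Assumption 3 with $(M,p)=(M_0,1)$ makes SGD, started at $u_1$, follow $u$ throughout the first cycle.*

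*Proof.* Define
$$G_n=\begin{cases}\big(\theta_n-u_{n+1}(z_{1:n})\big)/\eta_n,&z_n\ne o,\\ H(\theta_n),&z_n=o,\end{cases}\qquad H(\theta)=\mathbb E_\theta[\sigma]\nabla\ell(\theta)-\mathbb E_\theta\sum_{n<\sigma}\frac{\theta-u_{n+1}}{\eta_n}.$$
The estimator is unbiased by the choice of $H$. We have $1/\eta_n\le n/\eta_0$. Applying Lemma 2 to $\sigma$, $\sum_{n<\sigma}1/\eta_n$ and $\sum_{n<\sigma}u_{n+1}/\eta_n$ shows that $H$ is bounded and Lipschitz, uniformly in $u$. So Assumption 3 holds. In the first cycle, (1) gives $\theta_{n+1}=u_{n+1}$ whenever $z_n\ne o$. ∎

**Proof of Theorem 3.** Sum (5) over the cycles that start by step $T$. Their starting steps are distinct, so
$$R(T)\le C+C\sum_{s\le T}\eta_s\le Cr_T.$$
Lemma 3 gives the tail bound. Since $s_k\ge k$, cycle $k$ is long with probability at most $Ce^{-\gamma\nu_k}$. These bounds are summable, and Borel–Cantelli finishes the proof. ∎

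**Proof of Theorem 1.** *Upper bound.* For plain SGD, define
$$X_k=\frac{\Phi(\theta_{s_k})}{\eta_{s_k}}1\{s_k\le T\}+\sum_{t<s_k,\ t\le T}\Delta(\theta_t).$$
Then $X_1\le C$ and $\mathbb EX_{T+1}=R(T)$.

Suppose $s_k=s\le T$. From the same start, plain SGD and SGD with rollback agree on short cycles, and they have the same probability of a long cycle. On a long cycle, $X_{k+1}-X_k+\Phi(\theta_s)/\eta_s\le C(s+\sigma\wedge T)$. The bracket in (5) is nonnegative, so
$$\mathbb E[X_{k+1}-X_k\mid\mathcal F_k]\le C\eta_s+C\,\mathbb E\big[(s+\sigma\wedge T)1\{\sigma>\nu_s\}\mid\mathcal F_k\big].$$
A long cycle has probability at most $Ce^{-\gamma\nu_s}$, and $se^{-\gamma\nu_s}\le C\eta_s$. Also $\mathbb E[\sigma\wedge T\mid\mathcal F_k]\le\bar\tau(T)$, because SGD is a control. The right side is therefore at most
$$C\eta_s+C\min\{\bar\tau(T),\,Te^{-\gamma\nu_s}\}.$$
Since $\nu_s\ge s^{1/(4p+4)}$, the minimum is at most $1/T$ once $s\ge(2\gamma^{-1}\log T)^{4p+4}$. Summing over the distinct starting steps $s\le T$ proves the bound.

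*Lower bound.* Choose $u$ with $\mathbb E^u[\sigma\wedge T]\ge\bar\tau(T)-1$, and use the estimator of Lemma 4. By Jensen's inequality and Assumption 2, the relative entropy of $P_\theta(\cdot|z)$ with respect to $P_{\theta^*}(\cdot|z)$ is at most $L\|\theta-\theta^*\|^2$. The chain rule and the Donsker–Varadhan inequality, applied to the path stopped at $\sigma\wedge T$, give
$$\gamma\,\mathbb E^u[\sigma\wedge T]\le L\,\mathbb E^u\sum_{n\le\sigma\wedge T}\|u_n-\theta^*\|^2+\log\mathbb E_{\theta^*}e^{\gamma\sigma}.$$
The function $\Delta$ is continuous and vanishes only at $\theta^*$. By compactness, $L\|\theta-\theta^*\|^2\le\gamma/2+C\Delta(\theta)$ on $\Theta$. Hence $\frac\gamma2(\bar\tau(T)-1)\le CR(T)+C$. ∎

**Proof of Theorem 2.** *If every cycle ends.* As in Theorem 3, almost surely only finitely many cycles are long. Fix $K\ge2$. For $k\ge K$, let $W_k=s_k\Delta(\theta_{s_k})$ if cycle $K$ starts and cycles $K,\dots,k-1$ are short. Let $W_k=0$ otherwise. By (5), $\mathbb E[W_{k+1}\mid\mathcal F_k]\le W_k+C/k$. Given $\mathcal F_K$, the sequence
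$$\frac{W_k}{(\log k)^2}+\sum_{j\ge k}\frac C{j(\log j)^2}$$
is thus a nonnegative supermartingale, so it is bounded almost surely. Taking the union over $K$ gives $\Delta(\theta_{s_k})=O((\log s_k)^2/s_k)$.

A short cycle starting at $s$ ends before step $2s$, and it moves the parameter by at most $M\eta_s\nu_s^{p+1}=M\eta_0/\sqrt s$. This gives the rate at all steps.

*If a cycle never ends.* Let $u$ be any control, choose $\delta>0$ with $L\delta^2\le\gamma$, and fix $N$. Modify $u$ after step $N$ by replacing each value farther than $\delta$ from $\theta^*$ with $\theta^*$. By (3), the modified control has $\sigma<\infty$ almost surely. Hence
$$\mathbb P^u\big(\sigma=\infty,\ \|u_n-\theta^*\|\le\delta\text{ for all }n>N\big)=0.$$
Take the union over $N$, and apply the result to each cycle of SGD. This proves the dichotomy.

*(a) ⇔ (b).* Under (b), every cycle ends almost surely, so (a) holds. If (b) fails, Lemma 4 gives an estimator whose first cycle is infinite with positive probability, so (a) fails.

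*(c) ⇒ (b).* Given $z_1$, the process $V(z_{n\wedge\sigma})$, $n\ge1$, is a nonnegative supermartingale under any control. On $\{\sigma=\infty\}$, the path therefore stays in some finite set. By Assumption 2, each $P_\theta(z'|z)$ is continuous in $\theta$, and it is either always zero or always positive. By irreducibility and compactness, every control reaches $o$ from a given finite set within a bounded time with probability bounded below. Thus $\mathbb P^u(\sigma=\infty)=0$.

*(b) ⇒ (c).* We adapt the construction of Mertens et al. (1978). Take finite sets $F_n\uparrow\Omega$ containing $o$. Let $v_n(z)$ be the supremum over controls of the probability, starting from $z$, of leaving $F_n$ before visiting $o$. Then $v_n(o)=0$, $v_n=1$ off $F_n$, and $v_n=\max_\theta P_\theta v_n$ on $F_n\setminus\{o\}$. In particular, $P_\theta v_n\le v_n$ off $o$.

The functions $v_n$ decrease to a limit $v$. The kernels are continuous in total variation, so Dini's theorem gives $v=\max_\theta P_\theta v$ off $o$.

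Suppose $v(z)>0$ for some $z$. By irreducibility, a constant control reaches $z$ before time $\sigma$ with positive probability. From then on, use a maximizing parameter in each state. Until $o$ is reached, $v(z_n)$ is a martingale with values in $[0,1]$, and $v(o)=0$. So $o$ is avoided forever with probability at least $v(z)$. This contradicts (b), and therefore $v=0$.

Choose $n_1<n_2<\cdots$ with $v_{n_j}\le2^{-j}$ on $F_j$. The function $V=\sum_jv_{n_j}$ is finite, satisfies $P_\theta V\le V$ off $o$, and is at least $j$ outside $F_{n_j}$. ∎

## Appendix B. Proofs of the results in Section 3

**Proof of Lemma 1.** Under a fixed setting, the lot sizes in a cycle form a branching process with Poisson($\lambda$) offspring. The cycle length is twice its total progeny, which has an exponential moment because $\lambda<1$.

The only randomness in a step is a Poisson number of arrivals, with mean $\lambda\theta$ or $\lambda(1-\theta)$. For Poisson means $x'$ and $x$, the integral in Assumption 2 equals $\exp((x'-x)^2/x)$. So Assumption 2 holds.

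In (2), the factors $k$ and $N-k$ are at most the age of the cycle at the steps where they are used. This gives the bounds in Assumption 3.

Finally, for a fixed arrival stream, the holding cost of a cycle is affine in $\theta$, with slope $\sum_t(g_t-f'(\theta))$. Also, $\sigma$ does not depend on $\theta$. The renewal-reward theorem gives unbiasedness and shows that $\ell-f$ is affine. ∎

**Proof of Theorem 4.** *Part 1.* Under any control, a lot of size $N$ sees at most $\bar\rho N\le N$ arrivals in expectation. The lot sizes in a cycle thus form a nonnegative supermartingale, and they are bounded almost surely. A lot of size $N$ ends the cycle with probability at least $e^{-N}$. Hence every cycle ends, and Theorem 2 applies.

*A growth estimate.* Suppose $\bar\rho>1$. Fix $\delta\in(0,1/8)$ and $r>1$ with $(1-4\delta)\bar\rho>r$. Put $h=h_2-h_1$ and $F=\max|f'|$. We consider lots of size $N\ge N_0$, where $\delta N_0\ge2$ and $h\delta N_0\ge2F$, and we enlarge $N_0$ as needed. By (2),
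$$\begin{aligned}g_t&\le-h\delta N/2&&\text{at the $k$th first operation, for }k\ge\delta N,\\ g_t&\ge h\delta N/2&&\text{at the $k$th second operation, for }k\le(1-\delta)N.\end{aligned}\tag{10}$$

Call the lot *saturated* if it uses $b$ at first operations $2\delta N\le k\le N$, and uses $a$ at second operations $2\delta N\le k\le(1-\delta)N$. Each range contains at least $(1-4\delta)N$ operations.

The gradients in a lot do not depend on the arrivals during it, so its settings are determined when it starts. The number $N'$ of arrivals during a saturated lot is therefore Poisson, with mean between $(1-4\delta)\bar\rho N$ and $2N$. Call a saturated lot *good* if $rN\le N'\le4N$ and at least $\lambda bN/2$ jobs arrive during its first pass. By Chernoff's bound, a saturated lot is good with probability at least $1-3e^{-\kappa N}$, for some $\kappa>0$.

Suppose some property of lots implies saturation and passes from each good lot to the next. Starting from a lot with this property, all lots are good with probability at least
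$$1-3\sum_{j\ge0}\exp(-\kappa r^jN_0).\tag{11}$$
This tends to one as $N_0\to\infty$.

On this event the lot sizes $N_j$ grow geometrically, so the number of steps up to the end of lot $j+1$ is $O(N_j)$. Throughout lot $j$, at least $\lambda bN_j/2$ jobs are present. Each endpoint is used at least $N_j/2$ times in that lot. Hence the system explodes.

*Part 2.* Let $S$ be the number of steps before a lot, and put $K=2/(r-1)$. Use the property
$$N\ge N_0\quad\text{and}\quad S\le KN.$$
It passes from a good lot to the next, since $S+2N\le(K+2)N=KrN\le KN'$.

Choose $\epsilon$ with $\epsilon(K+2)\le\delta\min(1,h/2)$, and take $\delta N_0\ge t_\epsilon$. Every step $t$ of the lot has $t\le(K+2)N$, so $\epsilon t\le\delta N$ and $\epsilon t\le h\delta N/2$. At each step named in the definition of saturation, the window $[(1-\epsilon)t,t)$ lies in the corresponding range of (10). Responsiveness then shows that the lot is saturated.

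With positive probability, at least $N_0$ jobs arrive during the first lot. The second lot then has the property, because $S=2$. Now (11) gives explosion with positive probability, and Fatou's lemma gives $\liminf R(T)/T>0$.

*Part 3.* Under (1), a lot with $N\ge N_0$ is saturated whenever
$$\eta_tN^2\ge4/(h\delta^2)\quad\text{at each of its steps.}\tag{12}$$
Indeed, each pass has at least $\delta N/2$ operations with $\delta N\le k<2\delta N$. By (10), their updates total at least $1>b-a$, and the later updates in the required range have the same sign.

For a constant step size, (12) holds for every sufficiently large lot. Every lot lasts at least $a$, so it is followed by such a lot with probability bounded below. The conditional probability of explosion at the start of each lot is thus bounded below. Lévy's zero–one law shows that explosion is almost sure.

Now let $\eta_t=\eta_0/t$. Then (12) reads $S+2N\le AN^2$, where $A=\eta_0h\delta^2/4$. For large $N_0$, this passes from a good lot to the next, because
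$$S+2N+2N'\le A(N')^2/r^2+2N'\le A(N')^2.$$
The constants in (11) can be chosen uniformly for $\lambda$ near 1. The law of any fixed number of steps is continuous in $\lambda$ in total variation. It therefore suffices to show that, at $\lambda=1$ and for every $N_0$, some lot almost surely has $N\ge N_0$ and $S+2N\le AN^2$. This follows if $N_j/\sqrt{S_j}$ is almost surely unbounded over the lots $j\ge2$.

Consider a path on which this ratio is bounded, and let constants depend on the path. In one lot, let $x_1,\dots,x_{2N}$ be the settings. The step sizes lie between $\eta^-=\eta_0/(S+2N)$ and $\eta=\eta_0/S$. For $1\le i<N$, equation (2) gives
$$x_{N+1}\le x_{N+1-i}+\eta\sum_{l=0}^{i-1}\big(h_2(N-l)+F\big),$$
$$x_{N+1+i}\le\max\Big\{a,\ x_{N+1}-\eta^-\sum_{l=1}^ih_2(N-l)\Big\}+i\eta F.$$
We have $(\eta-\eta^-)N^2\le2\eta N^3/S\le C\eta N$, so these inequalities imply $x_{N+1+i}\le x_{N+1-i}+C\eta N$. Also $x_{N+1}\le x_1+C\eta N^2$. The duration of the lot is therefore
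$$N+\sum_{k\le N}x_k-\sum_{k>N}x_k\ \ge\ N-C\eta N^2\ \ge\ N-CN/\sqrt S.$$
Since $S_{j+1}-S_j=2N_j=O(\sqrt{S_j})$, the total processing time before lot $j$ is at least $S_j/2-C\sqrt{S_j}$.

Let $\mathcal N(x)$ count the arrivals during the first $x$ units of processing time. It is a Poisson process of rate one. Every arrival before lot $j$ starts belongs to one of the first $j$ lots. Hence, for all large $j$,
$$\mathcal N\big(S_j/2-C\sqrt{S_j}\big)\le S_j/2+N_j\le S_j/2+C\sqrt{S_j}.$$
The gaps between the $S_j$ are $O(\sqrt{S_j})$, so monotonicity gives $\mathcal N(x)\le x+O(\sqrt x)$ as $x\to\infty$. By the law of the iterated logarithm, such paths have probability zero. ∎
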